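# Nearly √p rounds are necessary and sufficient to minimize a chain of p convex element functions of polylogarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for partially separable minimization consult all $p$ element functions in each iteration, in the hope that the iteration count will depend on the size of the elements rather than on their number. We show that this hope fails even for convex elements arranged in a chain. For every $\delta\in(0,1/2)$ and all large $p$, there are unconstrained chains whose elements have $(\log p)^{O(1/\delta)}$ variables, and on which dividing the optimality gap by three takes more than $p^{1/2-\delta}$ rounds. This holds for every randomized method in which each element reports polynomially many bits about itself per round. The bound extends to smooth, strongly convex chains with exact gradients. For elements with a fixed number $d\ge85$ of variables, coupled by a known polytope and reporting at most $p$ bits per round, we obtain the bound $p^{1/2-42/d}$.

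Conversely, a path-following algorithm built from known techniques minimizes any sum of Lipschitz convex elements over a known compact convex set in $\sqrt{pd}$ rounds, up to logarithmic factors. The exponent $1/2$ is therefore sharp.

**Key words.** partial separability, structured trust region, evaluation complexity, lower bound, decomposition, banded Hessian, large-scale programming

## 1. Introduction.

A function is **partially separable** if it has the form

$$f(x)=\sum_{i=1}^p f_i(A_ix),\qquad x\in\mathbb R^n,$$

where each **element function** $f_i$ has a small number $d$ of arguments. Algorithms exploit this form by keeping separate information for each element. Partitioned quasi-Newton methods keep one Hessian approximation per element [15]. The structured trust region algorithms of Conn, Gould, Sartenaer and Toint [9] and of Shahabuddin [23] keep one radius per element, so that a badly modeled element need not shorten the step everywhere.

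The papers [9, 23] prove convergence, but their motive is efficiency. How few iterations can such a method take? The complexity bounds of [6] show that using the structure does not worsen the dependence on the accuracy. They do not show a gain.

For convex elements there are reasons to expect a large gain. A single element can be minimized with $O(d\log(1/\epsilon))$ subgradients. A partially separable quadratic is determined by one round of element Hessians and gradients. Most notably, Dong, Jiang, Lee, Padmanabhan and Ye [12] minimize a sum of convex elements on coordinate subspaces with $O(pd\log(pd/\epsilon))$ element evaluations in all; see also [14]. On average, each element then costs little more than it would on its own. Their evaluations are made one at a time, however. If all elements could make progress together, the number of iterations would be nearly independent of $p$.

We prove that they cannot. We allow each element to report arbitrary information about itself in each round, subject only to a generous bound on the number of bits. We also use the simplest pattern of overlap, a chain $\sum_i f_i(x_{i-1},x_i)$. With blocks $x_i$ of dimension $(\log p)^{O(1/\delta)}$, more than $p^{1/2-\delta}$ rounds are needed to reach a fixed accuracy (Theorem 3.6). No rule for updating radii, models or multipliers from such reports avoids this bound.

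Earlier lower bounds do not reach this setting. The classical tridiagonal quadratic is a chain, but it is hard only for methods restricted by a span condition, since a few gradient differences determine it [10]. The usual way to remove that condition is a hidden rotation, which destroys partial separability. The lower bounds for parallel convex optimization [19, 3, 11, 5] reach the order $\sqrt n$ up to logarithms in [5], but they also rely on hidden directions involving many variables. The round lower bounds of [1] for distributed optimization use a structural restriction on the algorithm. The bounds of [2] allow arbitrary messages and use an argument related to pointer jumping, but concern linear programs in low total dimension. Mokhtari and Patitucci [18] recently remarked that they knew of no lower bounds exploiting Hessian sparsity. Corollary 4.1 gives one for polylogarithmic bandwidth.

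Our proof encodes pointer chasing [21] as a convex problem. The difficulty is that convexity admits mixtures of right and wrong pointers, and the weight of wrong pointers can grow at every step. We control this growth by recursively routing each pointer along the graph of a polynomial. Distinct graphs meet in few points, as in the designs of [22]. Each level of the recursion multiplies the size of the problem by $q^2$ and the number of sequential steps by almost $q$. This construction, and the inequality in Lemma 3.2 on which it rests, are the main new ingredients.

That about $\sqrt p$ rounds suffice is to be expected from interior-point theory [20], as is noted in [12]. We include a proof in our model, using the entropic barrier [4] and the robust path-following technique of [8, 16]. Like the algorithm of [23], the resulting method keeps one region per element and reshapes it according to first order information.

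Some cases remain open here. We prove no lower bound for chains of constant width, and our bound for elements of fixed size uses linear constraints. We also do not determine the optimal dependence on the accuracy.

The model is defined in Section 2. Sections 3 and 4 contain the lower bounds, and Section 5 contains the algorithm.

## 2. Element-based methods.

We consider the problem

$$(P)\qquad \min_{x\in X} f(x)=\sum_{i=1}^p f_i(A_ix).$$

The closed convex set $X\subseteq\mathbb R^n$ and the matrices $A_i\in\mathbb R^{d\times n}$ are known. The convex functions $f_i:\mathbb R^d\to\mathbb R$ are unknown. Norms without a subscript are Euclidean, and $\log$ has base 2.

DEFINITION 2.1. *Problem $(P)$ is a* **chain of width $w$** *if $x=(x_0,\ldots,x_p)$ with $x_i\in\mathbb R^w$, and $A_ix=(x_{i-1},x_i)$. It is unconstrained if $X=\mathbb R^n$.*

For a chain, $d=2w$ and $n=(p+1)w$. Each variable occurs in at most two elements, and the Hessian is block tridiagonal wherever it exists.

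DEFINITION 2.2. *An* **element-based method with $B$-bit reports** *proceeds in rounds. In each round, all elements simultaneously publish $B$ bits each. The report of element $i$ is an arbitrary function of $f_i$, of all reports from earlier rounds, and of a shared random seed. The output is a point of $X$, computed from the reports and the seed.*

Computation is not restricted. A report may contain function values, derivatives of any order, proximal points, or derivatives of a barrier for the epigraph of $f_i$, to any precision that fits in $B$ bits. In particular, the algorithms of [9, 15, 23] take a bounded number of rounds per iteration when the element data are rounded. Exact gradients are treated in Section 4.

We need a form of the standard lower bound for pointer chasing [21], and include its proof.

LEMMA 2.3. *Let $F_1,\ldots,F_T$ be independent, uniformly random maps from an $m$-point set $\mathcal A$ to itself. Fix $c_0\in\mathcal A$ and put $c_t=F_t(c_{t-1})$. Suppose that each of the $p$ elements depends on at most one of the maps. Then, after $T-1$ rounds, any function of the reports and the seed equals $c_T$ with probability at most*

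$$\frac1m+T\sqrt{\frac{T(pB+\log m)}{m}}. \tag{2.1}$$

*Proof.* We may fix the seed. Let $\mathcal H_k$ consist of the reports of the first $k$ rounds together with $c_1,\ldots,c_k$. Given $\mathcal H_k$, the new information in $\mathcal H_{k+1}$ is a tuple $(Y_1,\ldots,Y_T)$ in which $Y_t$ is a function of $F_t$ alone. Here $Y_t$ contains the reports of the elements depending on $F_t$, and $Y_{k+1}$ also contains $F_{k+1}(c_k)$. By induction, the maps are conditionally independent given $\mathcal H_k$.

Let $\tau_k$ be the expected total variation distance from the uniform law of the law of $c_{k+1}$ given $\mathcal H_k$. Then $\tau_0=0$. For $k\le T-2$, put $Z=(\mathcal H_k,Y_{k+2})$. Let $\vartheta(Z,a)\in[0,1]$ be the distance from uniform of the law of $F_{k+2}(a)$ given $Z$.

Conditional independence gives $\tau_{k+1}=\mathbb E\,\vartheta(Z,c_{k+1})$. It also shows that $c_{k+1}$ has the same law given $Z$ as given $\mathcal H_k$. Hence, by the inequalities of Pinsker and Jensen,

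$$\tau_{k+1}\le\tau_k+\frac1m\sum_a\mathbb E\,\vartheta(Z,a)\le\tau_k+\Big(\frac1m\sum_a I(F_{k+2}(a);Z)\Big)^{1/2},$$

where $I$ is mutual information in bits. The values $F_{k+2}(a)$ are independent, so the last sum is at most the entropy of $Z$. That entropy is at most $T(pB+\log m)$. Finally, the probability of guessing $c_T$ from $\mathcal H_{T-1}$ is at most $1/m+\tau_{T-1}$. □

## 3. The lower bound for chains.

We first encode pointers as vectors. We then build a convex function on a tree, and finally arrange its terms in a chain.

**Pointers and tests.** Let $D$ and $L$ be positive integers, and let $r$ and $q$ be powers of two with $8D\le r<q$. Put

$$\ell=q/r,\qquad \eta=D/q,\qquad T=\ell^L.$$

Thus $\eta\le\eta\ell=D/r\le1/8$. Let $\mathcal A$ be the set of polynomials of degree at most $D$ over the field $\mathbb F_q$, so that $m=q^{D+1}$. Two distinct members of $\mathcal A$ agree at no more than $D$ points.

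For $a,b\in\mathcal A$, the statement "input $a$ has output $b$" is represented by

$$\psi(a,b)=\frac1q\sum_{\xi\in\mathbb F_q}e_{(\xi,a(\xi),b(\xi))}\in\mathbb R^{q^3},$$

where the unit vectors are indexed by $\mathbb F_q^3$. The corresponding **test** $\Lambda_{a,b}$ is the linear functional whose coefficient at $(\xi,\alpha,\alpha')$ is

$$\begin{cases}0&\text{if }\alpha=a(\xi)\text{ and }\alpha'=b(\xi),\\ 1&\text{if }\alpha=a(\xi)\text{ and }\alpha'\ne b(\xi),\\ -2\eta&\text{if }\alpha\ne a(\xi).\end{cases}$$

In particular, $|\Lambda_{a,b}(z)|\le\|z\|_1$.

LEMMA 3.1. *The number $\Lambda_{a,b}(\psi(a',b'))$*

*(a) is zero if $a'=a$ and $b'=b$;*

*(b) lies in $[1-\eta,1]$ if $a'=a$ and $b'\ne b$;*

*(c) lies in $[-2\eta,-\eta/2]$ if $a'\ne a$.*

*Proof.* If $a'=a$, the number is the fraction of points at which $b'$ and $b$ differ. This gives (a) and (b). If $a'\ne a$, these two polynomials agree on a fraction at most $\eta$ of the points. The number then lies between $-2\eta$ and $\eta-2\eta(1-\eta)\le-\eta/2$. □

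**Composition.** Fix a map $s:\mathbb F_q\to\{1,\ldots,\ell\}$ that takes each value exactly $r$ times. A computation $a_0\to a_1\to\cdots\to a_\ell$ is distributed over $q^2$ subproblems indexed by $(\xi,\alpha)\in\mathbb F_q^2$. For each $\xi$, step $s(\xi)$ is sent to the subproblem $(\xi,a_0(\xi))$.

Notice that the route of every step is determined by the *first* pointer $a_0$. A computation with a wrong first pointer therefore meets the correct route at most $D$ times, whatever its later pointers are.

LEMMA 3.2. *Let $a'_0,\ldots,a'_\ell\in\mathcal A$, and put*

$$z=\psi(a'_0,a'_\ell),\qquad z_{\xi,\alpha}=\begin{cases}\psi(a'_{s(\xi)-1},a'_{s(\xi)})&\text{if }\alpha=a'_0(\xi),\\0&\text{otherwise.}\end{cases}$$

*Then, for all $a_0,\ldots,a_\ell\in\mathcal A$,*

$$\Lambda_{a_0,a_\ell}(z)\le\frac2r\sum_{\xi\in\mathbb F_q}\Lambda_{a_{s(\xi)-1},a_{s(\xi)}}(z_{\xi,a_0(\xi)}). \tag{3.1}$$

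*Proof.* Suppose first that $a'_0\ne a_0$. At most $D$ terms of the sum are nonzero, and each is at least $-2\eta$. The right side is therefore at least $-4\eta D/r\ge-\eta/2$. The left side is at most $-\eta/2$ by Lemma 3.1(c).

Now suppose that $a'_0=a_0$. The right side equals

$$2\sum_{j=1}^{\ell}\Lambda_{a_{j-1},a_j}(\psi(a'_{j-1},a'_j)).$$

If the two sequences coincide, both sides vanish. Otherwise, the term for the first $j$ with $a'_j\ne a_j$ is at least $1-\eta$, and every other term is at least $-2\eta$. The right side is then at least $2-4\eta\ell\ge3/2$, while the left side is at most 1. □

**The function on a tree.** Let $F_1,\ldots,F_T:\mathcal A\to\mathcal A$ be given. Let $c_0$ be the zero polynomial, and put $c_t=F_t(c_{t-1})$.

Take a tree of depth $L$ with root $o$, in which every internal node $v$ has $q^2$ children $v(\xi,\alpha)$. Each node receives an interval of indices. The root receives $\{1,\ldots,T\}$. The interval of an internal node $v$ is cut into $\ell$ equal consecutive parts, and $v(\xi,\alpha)$ receives part number $s(\xi)$. Let $F_v$ be the composition of the maps in the interval of $v$, applied in increasing order. Thus $F_o(c_0)=c_T$, and at a leaf $F_v$ is one of the given maps.

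Each node carries a variable $z_v\in\mathbb R^{q^3}$. Write $[\,\cdot\,]_+=\max(0,\cdot)$. For an internal node define

$$h_v(z)=\max_{a_0,\ldots,a_\ell\in\mathcal A}\Big[\Lambda_{a_0,a_\ell}(z_v)-\frac2r\sum_{\xi\in\mathbb F_q}\Lambda_{a_{s(\xi)-1},a_{s(\xi)}}(z_{v(\xi,a_0(\xi))})\Big]_+ ,$$

and for a leaf define

$$h_v(z)=\max_{a\in\mathcal A}\,[\Lambda_{a,F_v(a)}(z_v)]_+ .$$

Finally, let $h_\star(z)$ be the $l_1$-distance from $z_o$ to $S=\operatorname{conv}\{\psi(c_0,b):b\in\mathcal A\}$, and put

$$h=h_\star+\sum_v h_v.$$

Every term is nonnegative, convex, piecewise linear and 1-Lipschitz in the $l_1$-norm. Only the leaf terms depend on the maps.

LEMMA 3.3. *We have $h(0)=1$, and $h$ vanishes at a point whose entries lie in $\{0,1/q\}$.*

*Proof.* Every point of $S$ has $l_1$-norm 1, so $h(0)=1$.

Declare the root active with input $c_0$. Suppose that an internal node $v$ is active with input $a_0$. Let $a_1,\ldots,a_\ell$ be the pointers obtained by applying the $\ell$ parts of its interval in turn. For each $\xi$, declare $v(\xi,a_0(\xi))$ active with input $a_{s(\xi)-1}$. No other nodes are active.

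Put $z_v=\psi(a,F_v(a))$ if $v$ is active with input $a$, and $z_v=0$ otherwise. Then $h_\star(z)=0$. The terms of active internal nodes vanish by Lemma 3.2, and those of active leaves vanish by Lemma 3.1(a),(c). All arguments of the term of an inactive node are zero, so that term vanishes too. □

LEMMA 3.4. *There is a rule, independent of $F_1,\ldots,F_T$, that recovers $c_T$ from any $z$ with $h(z)\le1/3$.*

*Proof.* Let $H_v$ be the sum of $h_u(z)$ over $v$ and its descendants $u$. We claim that

$$\Lambda_{a,F_v(a)}(z_v)\le H_v\qquad\text{for all }a\in\mathcal A. \tag{3.2}$$

For a leaf this follows from the definition. For an internal node, use in $h_v$ the true sequence of pointers starting from $a_0=a$. By induction,

$$\Lambda_{a,F_v(a)}(z_v)\le h_v(z)+\frac2r\sum_\xi H_{v(\xi,a(\xi))}\le H_v,$$

since $2/r\le1$ and all terms are nonnegative.

By a fixed rule, choose a convex combination $z'=\sum_b\pi_b\psi(c_0,b)$ that is nearest to $z_o$ in the $l_1$-norm. Lemma 3.1 and (3.2) give

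$$(1-\eta)(1-\pi_{c_T})\le\Lambda_{c_0,c_T}(z')\le\Lambda_{c_0,c_T}(z_o)+h_\star(z)\le h(z)\le\tfrac13 .$$

Hence $1-\pi_{c_T}\le8/21$, and $c_T$ is the only $b$ with $\pi_b>1/2$. □

**From the tree to a chain.** We visit the leaves in order, keeping only the variables along the current branch.

LEMMA 3.5. *Let $p\ge q^{2L}$. There is an unconstrained chain $f$ with $p$ elements and width $w\le(L+1)q^5$ such that:*

*(a) each element is nonnegative, convex, piecewise linear and 3-Lipschitz in the $l_1$-norm;*

*(b) each element is the sum of a function independent of the maps and at most one leaf term;*

*(c) $f(0)=1$, and $f$ vanishes at a point of $[0,1]^n$;*

*(d) a fixed selection $z$ of the coordinates of $x$ satisfies $h(z)\le f(x)$.*

*Proof.* Number the leaves $1,\ldots,q^{2L}$ lexicographically. Let $N_i$ consist of the root and all children of the proper ancestors of leaf $i$, and let $N_0$ be empty. Then $|N_i|=1+Lq^2$ for $i\ge1$. For each node $u$, the indices $i$ with $u\in N_i$ form an interval. The block $x_i$ holds a copy $z_u^{(i)}$ of $z_u$ for each $u\in N_i$.

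Let $i(v)$ be the first leaf in the subtree of $v$. Both $v$ and its children belong to $N_{i(v)}$. For $1\le i\le q^{2L}$ put

$$f_i(x_{i-1},x_i)=\sum_{v:\,i(v)=i}h_v(z^{(i)})+\sum_{u\in N_{i-1}\cap N_i}\|z_u^{(i)}-z_u^{(i-1)}\|_1,$$

and add $h_\star(z^{(1)})$ to $f_1$. The remaining elements are zero, and the remaining blocks are unused.

A variable occurs in at most three terms of an element, which gives (a). Part (b) holds by construction. When all copies agree, $f$ equals $h$, so (c) follows from Lemma 3.3.

For (d), select $z_u=z_u^{(i(u))}$. Then

$$h_v(z)\le h_v(z^{(i(v))})+\sum_{u\text{ child of }v}\|z_u^{(i(u))}-z_u^{(i(v))}\|_1 .$$

The summand for $u$ is at most the sum of the terms of $f$ that link consecutive copies of $z_u$. Each $u$ has only one parent, so summing over $v$ proves (d). □

THEOREM 3.6. *Let $0<\delta<1/2$, and let $p$ be sufficiently large in terms of $\delta$. There is a distribution on unconstrained chains with $p$ elements and width $w\le(\log p)^{11/\delta}$, all satisfying Lemma 3.5(a),(c), with the following property. Any element-based method with $B\le p^{\log p}$ that uses at most $p^{1/2-\delta}$ rounds returns a point with $f(x)\le1/3$ with probability at most $1/p$.*

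*Proof.* Take $D=\lceil(\log p)^2\rceil$. Let $r$ be the power of two in $[8D,16D)$, and let $q$ be the power of two in $[r^{1/\delta},2r^{1/\delta})$. Let $L$ be the largest integer with $q^{2L}\le p$. Choose the maps independently and uniformly, and apply Lemma 3.5. The width is $O_\delta((\log p)^{1+10/\delta})$, which is at most $(\log p)^{11/\delta}$ for large $p$.

Since $r\le q^\delta$ and $q^L>\sqrt p/q$, for large $p$ we have

$$T=(q/r)^L\ge q^{L(1-\delta)}\ge p^{1/2-\delta/2}/q>p^{1/2-\delta}.$$

The method therefore uses at most $T-1$ rounds. If it succeeds, Lemmas 3.5(d) and 3.4 recover $c_T$. By Lemma 3.5(b), each element depends on at most one map, so (2.1) bounds the probability of success. Here $T\le p$, $B\le2^{(\log p)^2}$ and $m\ge8^{(\log p)^2}$. Thus (2.1) is less than $1/p$ for large $p$. □

## 4. Smooth elements and elements of fixed size.

We first show that neither nonsmoothness nor rounding is responsible for the lower bound.

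COROLLARY 4.1. *Fix $0<\delta<1/2$ and $c\ge0$, and let $p$ be sufficiently large. There is a distribution on unconstrained chains $\tilde f$ with $p$ elements and width $w\le(\log p)^{11/\delta}$ such that:*

*(a) the elements are convex with Lipschitz gradients, $\tilde f$ is strongly convex with condition number at most $(240n)^2$, and $\tilde f(0)-\min\tilde f\le1$;*

*(b) if a randomized algorithm uses at most $p^{1/2-\delta}$ rounds, and in each round obtains the exact value and gradient of every element at up to $p^c$ points, then it finds $x$ with $\tilde f(x)-\min\tilde f\le1/4$ with probability at most $1/p$.*

*Proof.* Take $f$ from Theorem 3.6, put $\sigma=1/(120pw)$, and define

$$\tilde f_i(u)=\min_{u'}\Big\{f_i(u')+\frac1{2\sigma}\|u-u'\|^2\Big\}+\frac\sigma2\|u\|^2 .$$

The sum $\tilde f$ is nonnegative and $\sigma$-strongly convex, its gradient is $4/\sigma$-Lipschitz, and $\tilde f(0)\le1$. This proves (a).

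Since $f_i$ is $3\sqrt{2w}$-Lipschitz, the minimum above lies between $f_i(u)-9w\sigma$ and $f_i(u)$. Hence $f\le\tilde f+9pw\sigma$ and $\min\tilde f\le pw\sigma$. A gap of at most $1/4$ for $\tilde f$ therefore implies $f(x)\le1/3$.

It remains to convey exact answers in finite reports. By Lemma 3.5(b), the unknown part of $f_i$ is the maximum of zero and the linear functions $\Lambda_{a,F_t(a)}$, for a single $t$. Apply Carathéodory's theorem to the optimality condition for $u'$. It shows that the condition holds using at most $2w+1$ of the linear functions active at $u'$. The element reports their pairs $(a,F_t(a))$.

Deleting the unreported tests from the maximum changes neither the minimizer $u'$ nor the minimum value. The report thus determines $\tilde f_i(u)$ and $\nabla\tilde f_i(u)$ exactly. A round takes $O(p^cw\log m)\le p^{\log p}$ bits per element, so Theorem 3.6 applies. □

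The element answers determine $\tilde f$ and $\nabla\tilde f$. Hence, for large $n$, the ordinary first order oracle must be called more than $n^{1/2-2\delta}$ times on strongly convex functions with a known band structure of polylogarithmic width.

REMARK 4.2. Theorem 3.6 also has a version with infinitely differentiable elements. Let $\hat f_i$ be the convolution of $f_i$ with the normal law $N(0,\sigma^2I)$, plus $\frac\sigma2\|u\|^2$. Then $f\le\hat f$ and $\min\hat f\le7pw\sigma<1/12$, so a gap of at most $1/4$ again implies $f(x)\le1/3$. These elements have bounded, Lipschitz Hessians and coordinate range spaces, as in [23]. Each is determined by $f_i$, so the bound for $B$-bit reports applies to them.

**Elements of fixed size.** The algorithms of [9] allow a known convex feasible set. In that setting the exponent approaches $1/2$ with elements of bounded dimension.

THEOREM 4.3. *Fix $d\ge85$. For all large $p$ there are a polytope $X\subset(\mathbb R^d)^p$ and a distribution on sums $f(u)=\sum_{i=1}^pf_i(u_i)$ of convex piecewise linear elements with the following properties. The Lipschitz constants of the elements and the norms $\|u_i\|$ on $X$ are at most $p$, and $\min_Xf=0$. For element-based methods with $B\le p$ that use at most $p^{1/2-42/d}$ rounds, the probability of returning $u\in X$ with $f(u)\le1/3$ tends to zero as $p\to\infty$.*

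*Proof.* Put $L=\lfloor(d-53)/14\rfloor$ and $D=7L+24$, so that $2D+5\le d$. Let $r$ be the power of two in $[8D,16D)$, and let $q$ be the largest power of two with $q^{2L+12}\le p$. For large $p$ we have $q>r$ and $q\ge2(D+1)^2$. We use the tree of Section 3, and replace each leaf term by many small elements.

Identify $a\in\mathcal A$ with a vector $\bar a\in\{0,\ldots,q-1\}^{D+1}$. Put $M=(D+1)q^2$ and

$$\varphi(a,b)=(1,\ \bar a,\ \|\bar a\|^2,\ \bar b,\ \|\bar b\|^2)\in[0,M]^{2D+5}.$$

Expanding the squares gives a linear functional $\Theta_{a,b}$, with coefficients of size at most $M^2$, such that

$$\Theta_{a,b}(\varphi(a',b'))=\|\bar b'-\bar b\|^2-M\|\bar a'-\bar a\|^2 .$$

This number is zero if $(a',b')=(a,b)$. It is at least 1 if $a'=a$ and $b'\ne b$. It lies in $[-M^2,0]$ if $a'\ne a$.

Let $Q=q^6$, and evaluate polynomials in the extension field $\mathbb F_Q$. For each leaf $v$ and each $(\xi,\alpha)\in\mathbb F_Q^2$, introduce a variable $u_{v,\xi,\alpha}\in[0,M]^{2D+5}$ with the element function

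$$\max_{a\in\mathcal A}\,[\Theta_{a,F_v(a)}(u_{v,\xi,\alpha})]_+ .$$

There are $q^{2L+12}$ such elements. We pad with zero elements and with coordinates fixed at zero. The Lipschitz constants and the norms are at most $\sqrt d\,M^2\le p$.

Let $X$ be the set of $u$ for which some $z$ satisfies $h_\star(z)=0$, satisfies $h_v(z)=0$ at every internal node, and satisfies

$$\Lambda_{a,b}(z_v)\le\frac1Q\sum_{\xi\in\mathbb F_Q}\Theta_{a,b}(u_{v,\xi,a(\xi)})\qquad\text{for all leaves }v\text{ and all }a,b\in\mathcal A. \tag{4.1}$$

This is a polytope that does not depend on the maps. For $u\in X$, choose such a $z$ by a fixed rule. Then (4.1) gives $h(z)\le f(u)$. By Lemma 3.4, any $u\in X$ with $f(u)\le1/3$ reveals $c_T$.

To see that $\min_Xf=0$, take $z$ from Lemma 3.3. At a leaf with $z_v=\psi(a',b')$, put $u_{v,\xi,a'(\xi)}=\varphi(a',b')$ for every $\xi$. Set all other variables to zero. All element functions then vanish. Inequality (4.1) is immediate at inactive leaves, and at active leaves when $a=a'$. When $a\ne a'$, its right side is at least

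$$-DM^2/Q=-\eta(D+1)^2/q\ge-\eta/2,$$

so it follows from Lemma 3.1(c).

Finally, $p<(2q)^{2L+12}$ and $T\le q^L$ give $T^3(pB+\log m)=O_d(q^{7L+24})=O_d(m/q)$. Hence (2.1) tends to zero. Also $T=(q/r)^L=\Omega_d(p^{1/2-3/(L+6)})$. Since $L+6>d/14$, we have $T>p^{1/2-42/d}$ for large $p$. Lemma 2.3 completes the proof. □

## 5. A matching algorithm.

We now return to the general problem $(P)$, with no restriction on how the elements overlap.

**Assumption 5.1.** *The set $X$ is compact and contains $0$, and $\|A_ix\|\le R$ for all $x\in X$ and all $i$. Each $f_i$ is convex and $G$-Lipschitz on the ball $\|u\|\le2R$. The target accuracy satisfies $0<\epsilon\le GR$.*

The condition $0\in X$ is met by a translation. For an unconstrained problem, we take $X$ to be a box known to contain a minimizer. We write $\|u\|_H=(u^THu)^{1/2}$.

**The elemental regions.** For a multiplier $y\in\mathbb R^d$ and a parameter $t>0$, consider the density proportional to $\exp(y^Tu-tf_i(u))$ on $\|u\|\le2R$. Let $\mu_i(y,t)$ and $\Sigma_i(y,t)$ be its mean and covariance. They define the center and the shape of the region of element $i$.

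We use the following published facts.

(F1) A centered real log-concave random variable satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ [4].

(F2) Under a log-concave density proportional to $e^{-V}$ on $\mathbb R^k$, we have $\operatorname{Var}V\le k$ (a theorem of Nguyen and of Wang; see [7, Theorem 3]) and $\mathbb EV\le\inf V+k$ [13].

The index $i$ is omitted in the next lemma.

LEMMA 5.2. *Let $\mu,\Sigma$ correspond to $(y,t)$.*

*(a) Let $\mu^+,\Sigma^+$ correspond to $((1+\beta)y+\Delta y,\ (1+\beta)t)$, where $\beta\ge0$. Suppose that $\rho:=\|\Delta y\|_\Sigma+\beta\sqrt{d+1}\le1/2$. Then*

$$\Sigma^+\succeq(1-\rho)^2\Sigma,\qquad \|\mu^+-\mu-\Sigma\Delta y\|_{\Sigma^{-1}}\le\beta\sqrt{d+1}+2\rho^2 .$$

*(b) If $\|u-\mu\|_{\Sigma^{-1}}\le1/3$, then*

$$tf(u)-y^Tu\le tf(u')-y^Tu'+2(d+1)\qquad\text{whenever }\|u'\|\le2R.$$

*Proof.* Let $K=\{(u,s):\|u\|\le2R,\ s\ge f(u)\}$ and $\theta=(y,-t)$, and put $\Gamma(\theta)=\ln\int_Ke^{\theta^TZ}dZ$. The log-concave density proportional to $e^{\theta^TZ}$ on $K$ has mean $\bar Z=\nabla\Gamma(\theta)$ and covariance $C=\nabla^2\Gamma(\theta)$. Their $u$-blocks are $\mu$ and $\Sigma$. By (F2), $\|\theta\|_C\le\sqrt{d+1}$.

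(a) By (F1), $\Gamma$ is self-concordant on $t>0$. The change of parameter $\Delta\theta=\beta\theta+(\Delta y,0)$ satisfies $\|\Delta\theta\|_C\le\rho$. The standard estimates for self-concordant functions [20] give

$$C^+\succeq(1-\rho)^2C,\qquad\|\bar Z^+-\bar Z-C\Delta\theta\|_{C^{-1}}\le\frac{\rho^2}{1-\rho}.$$

We also have $\|\beta C\theta\|_{C^{-1}}\le\beta\sqrt{d+1}$. The $\Sigma^{-1}$-norm of the $u$-block of a vector is at most the $C^{-1}$-norm of that vector. Taking $u$-blocks proves (a).

(b) Let $Y$ be centered and log-concave with variance 1, and suppose that $Y\le c$ almost surely. By (F1),

$$0\le\mathbb E\,(c-Y)(Y+2)^2=5c-4-\mathbb EY^3\le5c-2 .$$

By separation, $K$ therefore contains the ellipsoid $\|Z-\bar Z\|_{C^{-1}}\le2/5$. The point $Z=\bar Z+C(\Sigma^{-1}(u-\mu),0)$ is within distance $1/3$ of $\bar Z$ in this norm, and its $u$-block is $u$. So $Z\in K$, and (F2) gives

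$$tf(u)-y^Tu\le-\theta^TZ\le-\theta^T\bar Z+\tfrac13\sqrt{d+1}\le\min_{Z'\in K}(-\theta^TZ')+2(d+1).\qquad\square$$

We fix the constants

$$\omega=10^{-3},\qquad\lambda=\frac{4\ln(2p)}{\omega},\qquad\zeta=\frac\omega\lambda\le\omega^2,\qquad\beta=\frac{\zeta\omega^2}{\sqrt{p(d+1)}} .$$

5.3. **The structured path-following algorithm.** *Start from $x=0$, $y_i=0$ for all $i$, and $t=\omega/(16GR)$. While $t<2p(d+1)/\epsilon$, perform the following steps.*

1. *Each element reports $\hat\mu_i$ and a symmetric matrix $H_i$ satisfying*
$$\|\hat\mu_i-\mu_i\|_{\Sigma_i^{-1}}\le\zeta,\qquad(1+\zeta)^{-2}\Sigma_i\preceq H_i\preceq(1+\zeta)^2\Sigma_i, \tag{5.1}$$
*where $\mu_i$ and $\Sigma_i$ correspond to $(y_i,t)$.*
2. *Put $\hat\gamma_i=\|A_ix-\hat\mu_i\|_{H_i^{-1}}$, $\hat W_i=e^{\lambda\hat\gamma_i}$, $\kappa_i=\zeta\hat W_i/\|\hat W\|$ and $c_i=\kappa_i(A_ix-\hat\mu_i)$.*
3. *Let $x^+$ solve the convex subproblem*
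$$(SP)\qquad\min_{x'\in X}\ \sum_{i=1}^p\Big((1+\beta)y_i^TA_ix'+\tfrac12\|A_i(x'-x)+c_i\|_{H_i^{-1}}^2\Big).$$
4. *Put $\Delta y_i=H_i^{-1}(A_i(x^+-x)+c_i)$. Replace $x$, $y_i$ and $t$ by $x^+$, $(1+\beta)y_i+\Delta y_i$ and $(1+\beta)t$.*

LEMMA 5.4. *At every iterate,*

$$\sum_iy_i^TA_i(x'-x)\ge0\qquad\text{for all }x'\in X. \tag{5.2}$$

*Moreover, the steps $\Delta u_i=A_i(x^+-x)$ satisfy*

$$\sum_i\big(\|\Delta y_i\|_{H_i}^2+\|\Delta u_i\|_{H_i^{-1}}^2\big)\le\sum_i\|c_i\|_{H_i^{-1}}^2 . \tag{5.3}$$

*Proof.* Inequality (5.2) is trivial at the start. Afterwards it is the optimality condition of $(SP)$. Apply it at $x^+$ with $x'=x$, and at $x$ with $x'=x^+$. Together these give $\sum_i\Delta y_i^T\Delta u_i\le0$. Now expand the squared norm of $c_i=H_i\Delta y_i-\Delta u_i$. □

LEMMA 5.5. *At every iterate, $\gamma_i:=\|A_ix-\mu_i\|_{\Sigma_i^{-1}}\le\omega$ for all $i$.*

*Proof.* Put $W_i=e^{\lambda\gamma_i}$ and $\Phi=\sum_iW_i$. We show by induction that $\Phi\le e^{\lambda\omega}=(2p)^4$.

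At the start, the ratio of the uniform density on the ball to the density of element $i$ lies in $[e^{-\omega/4},e^{\omega/4}]$. The uniform density has mean zero. The Cauchy–Schwarz inequality therefore gives $\gamma_i\le e^{\omega/4}-1\le\omega/2$, so that $\Phi\le p(2p)^2$.

Now suppose that the bound holds at the current iterate. By (5.1), $|\hat\gamma_i-\gamma_i|\le2\zeta$. Since $\lambda\zeta=\omega$, it follows that

$$\hat\gamma_i\le1.1\,\omega,\qquad\kappa_i\ge0.9\,\zeta W_i/\|W\|,\qquad\|\kappa\|=\zeta .$$

Put $b=\beta\sqrt{d+1}=\zeta\omega^2/\sqrt p$ and $\rho_i=\|\Delta y_i\|_{\Sigma_i}+b$. From (5.3) we get $\|\rho\|\le1.2\,\zeta\omega+\zeta\omega^2\le2\zeta\omega$.

The new residual of element $i$ is

$$A_ix^+-\mu_i^+=(1-\kappa_i)(A_ix-\mu_i)+\kappa_i(\hat\mu_i-\mu_i)+(H_i-\Sigma_i)\Delta y_i-(\mu_i^+-\mu_i-\Sigma_i\Delta y_i).$$

By (5.1) and Lemma 5.2(a), its $\Sigma_i^{-1}$-norm is at most

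$$(1-\kappa_i)\gamma_i+\zeta\kappa_i+3\zeta\rho_i+b+2\rho_i^2\le(1-\kappa_i)\gamma_i+\zeta\kappa_i+\omega\rho_i+b .$$

Passing to the new norm multiplies this by at most $(1-\rho_i)^{-1}\le1+2\rho_i\le2$. Therefore

$$\gamma_i^+\le(1-\kappa_i)\gamma_i+E_i,\qquad E_i:=4\omega\rho_i+2\zeta\kappa_i+2b,\qquad\|E\|\le12\zeta\omega^2 .$$

Both $\lambda\kappa_i\gamma_i$ and $\lambda E_i$ lie in $[0,1/2]$. For $a,a'\in[0,1]$ we have $e^{-a+a'}\le1-a/2+2a'$. Hence $\Phi^+\le2\Phi$, and

$$\Phi^+\le\Phi-\lambda\zeta\|W\|\,(0.45\,\bar\gamma-24\omega^2),\qquad\bar\gamma:=\frac{\sum_iW_i^2\gamma_i}{\|W\|^2}. \tag{5.4}$$

If $\Phi\le(2p)^4/2$, the first bound completes the induction. Otherwise $\|W\|^2\ge(\Phi/p)^2\ge(2p)^6$. The indices with $\gamma_i<\omega/2$ contribute at most $p(2p)^4\le\|W\|^2/2$ to $\|W\|^2$. Thus $\bar\gamma\ge\omega/4$, and (5.4) gives $\Phi^+\le\Phi$. □

THEOREM 5.6. *Under Assumption 5.1, Algorithm 5.3 returns $x\in X$ with $f(x)\le\min_Xf+\epsilon$ after*

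$$O\Big(\sqrt{pd}\,\log(2p)\,\log\frac{2pdGR}{\epsilon}\Big)$$

*rounds. The reports need a number of bits polynomial in $d$ and $\log(2pGR/\epsilon)$. With overall failure probability at most $\tau$, each report can be computed from a number of values of $f_i$ that is polynomial in $d$, $\log(2pGR/\epsilon)$ and $\log(1/\tau)$.*

*Proof.* The number of rounds follows from the update of $t$. Let $x^*$ minimize $f$ over $X$. By Lemma 5.5, we may apply Lemma 5.2(b) with $u=A_ix$ and $u'=A_ix^*$. Summing over $i$ and using (5.2) gives

$$t\,(f(x)-f(x^*))\le2p(d+1),$$

which proves the stated accuracy.

For the cost of a report, apply Lemma 5.2(b) with $u'=A_ix+Ry_i/\|y_i\|$ when $y_i\ne0$. This gives $\|y_i\|\le tG+2(d+1)/R$. The logarithm of the density of element $i$ is therefore Lipschitz on its ball, with constant $J=2tG+2(d+1)/R$. Throughout the run, $JR=O(pdGR/\epsilon)$.

It follows that the density is at most $e^2$ divided by the volume of a ball of radius $1/J$. The ellipsoid $\|u-\mu_i\|^2_{\Sigma_i^{-1}}\le2d$ has probability at least $1/2$, and $\Sigma_i\preceq4R^2I$. Comparing volumes shows that the least eigenvalue of $\Sigma_i$ is at least $R^2(dJR)^{-O(d)}$. Hence (5.1) can be met with the stated number of bits.

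Finally, such a density can be sampled to within total variation distance $\tau'$ using a number of function values polynomial in $d$, $\log(JR)$ and $\log(1/\tau')$ [17]. Log-concave laws have exponential tails. So the empirical mean and covariance satisfy (5.1), with probability at least $1-\tau'$, after a number of samples polynomial in $d$, $1/\zeta$ and $\log(1/\tau')$. A union bound over samples, elements and rounds completes the proof. □

The chains of Theorem 3.6 satisfy Assumption 5.1 with $X=[0,1]^n$, $R=\sqrt{2w}$, $G=3\sqrt{2w}$ and $\epsilon=1/3$. They are therefore solved in $\sqrt p\,(\log p)^{O(1/\delta)}$ rounds, with polylogarithmically many values of each element per round. By Theorem 3.6, they cannot be solved in $p^{1/2-\delta}$ rounds, even with reports of $p^{\log p}$ bits.
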